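# Chaos with non-vanishing probability at the oscillatory instability of finite random networks with delayed interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large random networks are widely believed to be chaotic, but the evidence comes mostly from simulations and from mean-field theory, which sends the size to infinity before the time. We study Gaussian networks of an even number $N$ of tanh units with delayed, partially anti-symmetric couplings, at a distance of order $(N\log N)^{-1/4}$ above their oscillatory instability. With a probability that is small but bounded below as $N\to\infty$, the finite network has an open set of initial conditions that all lead to heterogeneous oscillations with a positive Lyapunov exponent. The proof identifies a normal form for the bifurcation. When finitely many leading modes are well separated from the others, their shares of the activity follow a replicator equation with Gaussian payoffs, on an open set of trajectories and for all times.

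## I. INTRODUCTION

In a low-dimensional system, the dynamics beyond an instability are found by reduction to the few modes that become unstable. In a large random network this procedure breaks down. The eigenvalues fill a region of the plane, their eigenvectors are far from orthogonal, and many of them cross the instability line almost together. Mean-field theory avoids the difficulty and predicts chaos [1], but it does not say what a given finite network does as time goes to infinity.

Bimbard, Ledoux and Ostojic [2] found that delays and partial anti-symmetry move this instability to a non-zero frequency. Their simulations show units oscillating with scattered phases. Further from threshold, several eigenvectors take part and the envelope fluctuates. They left open whether the state can be chaotic.

Here we show that it can, in finite networks and with a probability that does not vanish with their size. We derive the equation that governs the competition between eigenvectors, and show that an open set of values of its random coefficients produces chaos. The estimates behind the reduction are proved in the appendices.

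## II. NETWORK MODEL

The model of Ref. [2] is

$$\dot x(t)=-x(t)+gX\tanh x(t-D),\qquad x(t)\in\mathbb R^N. \tag{1}$$

Initial conditions are continuous histories on $[-D,0]$. The matrix $X$ is centered Gaussian, with $\mathbb E X_{ij}X_{kl}=(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk})/N$. We fix $D>0$ and $\tau$, put $\sigma=\sqrt{1-\tau^2}$, and let $N\to\infty$ through even values.

We write $\langle u,v\rangle=N^{-1}\sum_i\bar u_iv_i$ and $|u|^2=\langle u,u\rangle$. Vectors are multiplied entry by entry. For odd $k$, the product with its Gaussian linear part removed is

$$:\!y_1\cdots y_k\!:\;=y_1\cdots y_k-\sum_i y_i\sum_{\text{pairings of the others}}\ \prod_{\{a,b\}}\langle\bar y_a,y_b\rangle .$$

The eigenvalues of $X$ become uniformly distributed in the ellipse $\mathcal E$ with semi-axes $1\pm\tau$. With probability tending to one, $X$ is bounded, and so is $G(z)=(z-X)^{-1}$ outside any fixed neighborhood of $\mathcal E$ [3, Theorems 1.14 and 2.10, Lemma 3.3]. We work on this event. An eigenvalue $\mu$ gives characteristic roots through

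$$h(\lambda):=(1+\lambda)e^{\lambda D}=g\mu .$$

## III. PHASE DIAGRAM

We assume throughout that

$$-1<\tau<\tau_c:=-\Big(1+D-\sqrt{D(D+2)}\Big)^2. \tag{2}$$

This includes the values $\tau=-0.7$, $D=0.2$ of Ref. [2].

**Lemma 1.** *There are $g_c,\omega_c>0$ such that, for $\operatorname{Re}\lambda\ge0$, the point $h(\lambda)/g_c$ lies in $\mathcal E$ only if $\lambda=\pm i\omega_c$. There the curve $h(i\mathbb R)/g_c$ has a non-degenerate quadratic contact with $\mathcal E$.*

*Proof.* Put $k=-4\tau/(1-\tau)^2\in(0,1)$ and $Y=\sin\omega D+\omega\cos\omega D$. Then $h(i\omega)/g\in\mathcal E$ exactly when $F(\omega):=1+\omega^2-kY^2\le g^2(1+\tau)^2$.

We have $F\ge(1-k)(1+\omega^2)$, with equality at the first $\omega_0>0$ where $\arg h(i\omega_0)=\pi/2$. The minimum over $\omega\geq0$ therefore lies in $[0,\omega_0)$. On this interval $F'=2\omega(1-kYY'/\omega)$. The function $YY'/\omega$ starts at $(1+D)^2$ and has negative derivative while it is positive, and it does not become positive again. Condition (2) says that $k(1+D)^2>1$. So the minimum is unique, non-degenerate, and attained at some $\omega_c>0$. It defines $g_c$. For $g<g_c$ no root crosses the imaginary axis, which gives the claim in the open half-plane. ∎

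Put $\mu_c=h(i\omega_c)/g_c=\psi_c+\tau/\psi_c$ with $|\psi_c|=1$, and

$$\beta=|\psi_c-\tau/\psi_c|,\qquad a=\frac{h'(i\omega_c)}{h(i\omega_c)}=D+\frac1{1+i\omega_c}.$$

For fixed $\gamma>0$ we study the coupling

$$g=g_c\Big[1+\gamma\Big(\frac{\sigma}{\sqrt2\,\beta|\mu_c|^2}\Big)^{1/2}(N\log N)^{-1/4}\Big]. \tag{3}$$

Appendix A defines a number $s$ with $s^2\sim\frac12\log N$. Let $g_N<g_c$ be the coupling at which the stability curve $h(i\mathbb R)/g_N$ is at distance $\sigma s/(2\sqrt N)$ from $\mathcal E$. With a small constant $c_0$, set

$$g=g_N(1+2\varepsilon),\qquad \Delta=\frac{\sigma}{2|a\mu_c|s\sqrt N},\qquad \varrho=\frac{c_0s}{\sqrt N}.$$

These scales satisfy

$$\varepsilon^2\asymp\Delta\asymp\varrho/s^2. \tag{4}$$

Let $\mathcal U$ be a small disc around $\mu_c$. For each eigenvalue $\mu_j\in\mathcal U$, write the root of $h(\lambda)=g_N\mu_j$ near $i\omega_c$ as

$$\lambda_j=\Delta\alpha_j+i\omega_j,\qquad \alpha_1>\alpha_2>\cdots .$$

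By Lemma 1, all roots other than these and their conjugates have real part below a negative constant. The eigenvalues with $\alpha_j\ge-s^2/100$ form the *layer*.

Let $r_j,\ell_j$ be right and left eigenvectors with $|r_j|=\langle\ell_j,r_j\rangle=1$ and independent uniform phases. Define

$$\Xi_{jk}=-\frac{(2-\delta_{jk})\varepsilon}{\gamma a\Delta}\,\langle\ell_j,:\!r_k\bar r_kr_j\!:\rangle,\qquad \xi_{jk}=\operatorname{Re}\Xi_{jk}.$$

**Proposition 2.** *The following families converge in finite-dimensional distributions to independent limits.*

- *The $\alpha_j$ converge to a Poisson process of intensity $e^{-\alpha}d\alpha$.*
- *The $(\omega_j-\omega_c)/\varepsilon$ converge to independent non-degenerate Gaussians.*
- *The $\Xi_{jk}$ converge to independent circular complex Gaussians with $\mathbb E|\Xi_{jk}|^2=2-\delta_{jk}$.*

The proof is in Appendices A and B.

## IV. HETEROGENEOUS OSCILLATORY STATE

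As in Ref. [2], we project the activity on left eigenvectors. For $j\le K$ put

$$u_j(t)=\varepsilon^{-1/2}\langle\ell_j,\tanh x(t)\rangle .$$

**Theorem 1 (normal form).** *Assume (2) and (3), and fix $K,L\ge1$ and $p_0>0$. For $M$ large enough, condition on the event*

$$\mathcal H=\{\alpha_1,\dots,\alpha_K\in[-L,L],\ \alpha_{K+1}<-M\},$$

*whose probability has a positive limit. With conditional probability at least $1-p_0-o(1)$, the following holds. For every point $n^0$ of the probability simplex in $\mathbb R^K$, there is a non-empty open set of histories whose solutions satisfy, uniformly in $t\ge0$,*

$$\Big|\varepsilon^{-1/2}x(t)-2\operatorname{Re}\sum_{j\le K}u_j(t)r_j\Big|=o(1),\qquad |u_j(t)|^2=n_j(\Delta t)+o(1), \tag{5}$$

*and $u_j(t+t')=e^{i\omega_ct'}u_j(t)+o(1)$ for bounded $t'$. Here $n(T)$ lies in the simplex, $n(0)=n^0+o(1)$, and for all $T\geq0$*

$$\frac{dn_j}{dT}=2n_j\Big(f_j-\sum_kn_kf_k\Big)+o(1),\qquad f_j=\alpha_j+\gamma\sum_k\xi_{jk}n_k. \tag{6}$$

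The vectors $r_j,\bar r_j$ are asymptotically orthonormal (Appendix B), and their joint law is rotation invariant. The entries of $\sum u_jr_j$ therefore have an asymptotically standard complex Gaussian empirical distribution at every time. The phases of the units are uniform, and the population average is $o(\sqrt\varepsilon)$.

**Theorem 2 (chaos).** *Assume (2) and (3). There are $p,c>0$ and $K$ such that, for all large even $N$, the following holds with probability at least $p$. There is a non-empty open set of histories such that every solution starting in it has the form (5), and its linearized equation has a solution $\delta x$ with*

$$\liminf_{t\to\infty}\frac1t\log\sup_{t-D\le t'\le t}|\delta x(t')|\ \ge\ \frac{c}{\sqrt{N\log N}} .$$

Both theorems follow from an exact reduction, proved in Appendix D. Call a path $b:\mathbb R\to\mathbb C^K$ *admissible* if it is $\sqrt s$-Lipschitz and its Euclidean norm satisfies $\big||b|^2-1\big|\le\iota$. We also allow an input $I(t)$, added to $\tanh x$ in (1), whose entries have $C^3$ norm at most $N^{-30}$.

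**Proposition 3.** *Given $\gamma,K,L$, there are $\iota,C_0>0$ with the following property. Fix $\Lambda,\Theta\ge1$, and then $M$ large enough. Suppose that $\mathcal H$ holds, that $|\omega_j-\omega_c|\le L\varepsilon$ and $|\Xi_{jk}|\le\Lambda$ for $j,k\le K$, and that*

$$|\langle\ell_j,:\!y_1y_2y_3\!:\rangle|\le\varepsilon|\alpha_j|^{2/3} \tag{7}$$

*for all layer indices $j>K$ and all $y_i$ among $r_1,\dots,r_K,r_j$ and their conjugates. Then, outside an event of probability $o(1)$, each admissible $b$ and input $I$ determine functions $x$ and $e$. They depend causally and continuously differentiably on $(b,I)$, with the uniform norm on $b$, and have the following properties.*

*(i) Put $n_k=|b_k|^2/|b|^2$. If, for $T\ge0$,*

$$\frac{db_j}{dT}=b_j\Big[\alpha_j+\gamma\sum_k\Xi_{jk}n_k-\frac\Theta a\big(1-|b|^{-2}\big)\Big]+e_j, \tag{8}$$

*then $x$ solves (1) with input $I$ for $t\ge t_0:=2D+1/\varrho$. In that case the first estimate in (5) holds, and*

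$$u_j(t)=|b|^{-1/(a\operatorname{Re}(1/a))}e^{i\omega_jt}b_j(\Delta t)+o(1). \tag{9}$$

*(ii) $|e|\le C_0$, and $e=e_*b+o(1)$ for a scalar function $e_*$.*

*(iii) Variations satisfy*

$$|\delta e(T)|\le C_0\sup_{T'\le T}|\delta b|+o(1)\sup_{T'\le T}|\delta\dot b|+N^{30}\|\delta I\|_{C^3}.$$

*The variation of the error in (9) obeys the same bound with $o(1)$ in place of $C_0$.*

The term in $\Theta$ only fixes the normalization of $b$. It is essential that $C_0$ does not depend on $\Lambda$ or $\Theta$.

*Proof of Theorem 1.* By Proposition 2, the bounds on $\omega_j$ and $\Xi_{jk}$ hold with conditional probability close to one for large constants that do not depend on $M$.

Given the eigenvalues, Lemma 7(c) shows that (7) fails with probability at most $C\sum_{j>K}e^{-c|\alpha_j|^{4/3}}+o(1)$. By (A4), this sum converges in law, jointly with the $\alpha_j$, to its Poisson counterpart. It is therefore small, conditionally on $\mathcal H$, when $M$ is large.

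Set $b_j=(n_j^0)^{1/2}$ for $T\le0$, and solve (8) forward by Picard iteration, using causality. For large $\Theta$ the solution stays admissible forever. Property (ii) gives (6), since $e_*$ cancels from the equation for $n$.

It remains to obtain an open set. Let $x^0$ be the solution with $I=0$, and let $x$ solve (1) with a history at time $t_0$ close to that of $x^0$. After a time $10D$, the two are close in $C^4$. Interpolate smoothly from $x^0$ to $x$. The interpolant solves (1) with a compactly supported input $I$, which is as small as we wish. By causality and uniqueness for (1), Proposition 3 with this $I$ produces exactly the interpolant. Finally, shift time by $t_0=o(1/\Delta)$. ∎

Call a map *robustly chaotic* if two conditions hold:

- It sends a compact set into its interior.
- On that set, its derivative sends a continuous field of closed cones strictly into itself, and more than doubles the vectors in these cones for some continuous norm.

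A flow is robustly chaotic if one of its time-$T$ maps is. The property is open in $C^1$. It passes from an exponentially attracting invariant submanifold to a thin neighborhood, using thin cones. It also passes to a skew product whose fiber maps are trapping and have derivative of norm at most $3/2$, using cones that are wide in the fiber direction.

**Lemma 4.** *For some $K$ and some real matrix $A$, the replicator equation $\dot n_j=n_j[(An)_j-n\cdot An]$ is robustly chaotic in the open simplex.*

*Proof.* A suspension of Plykin's hyperbolic attractor [4] is robustly chaotic in $\mathbb R^3$. So is a nearby polynomial field $F$. For $u\in\mathbb C$, $z\in\mathbb C^3$ and a large constant $k$, consider

$$\dot u=u-u^2\bar u,\qquad \dot z=uF(z\bar u)-k(z-u^2\bar z).$$

The manifold $\{|u|=1,\ z\bar u\text{ real}\}$ is attracting. It carries the product of the flow of $F$ with a fixed circle, so this system is robustly chaotic.

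Build each monomial one factor at a time, taking unconjugated factors first. Replace each partial product by a new variable with $\eta\dot W=-W+W_{\rm prev}\times(\text{factor})$. For small $\eta$, robust chaos persists by Tikhonov's theorem, applied also to the variational equation. The new system has the form $\dot y=Ly+Q(y)$ with $Q$ quadratic. It commutes with the rotation $e^{\theta J}$ induced by $(u,z)\mapsto e^{i\theta}(u,z)$. Every variable rotates at a non-zero integer speed.

Write $Q(y)=\sum_kC_k(B_k\cdot y)^2$, and consider

$$\dot y=\Omega Jy+Ly+\sum_kC_k\rho_k,\qquad \dot p_k=-\rho_k,\qquad \rho_k=p_k+(B_k\cdot y)^2. \tag{10}$$

In the rotating frame, the effect of $p$ on $y$ averages to zero. As $\Omega\to\infty$ through multiples of $2\pi/T$, the time-$T$ map converges in $C^1$ to a skew product with contracting fibers. So (10) is robustly chaotic for some $\Omega$.

With a new small parameter $\eta$, introduce populations

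$$m_i=e^{\eta^2y_i},\qquad m_k'=e^{\eta B_k\cdot y+\eta^2p_k/2}.$$

Then $(m_i-1)/\eta^2=y_i+O(\eta^2)$ and $(m'_k-1)/\eta=B_k\cdot y+\eta\rho_k/2+O(\eta^2)$. Thus $y$ and $\rho$ are affine functions of the populations, up to $O(\eta)$ in $C^1$.

Substitute these affine functions in the right-hand sides for $\dot y$ and $\dot p$ in (10). The result is a Lotka–Volterra system that is $O(\eta)$-close to (10). Appending a population equal to one and normalizing gives a replicator equation. The accompanying change of time is constant up to $O(\eta)$. ∎

*Proof of Theorem 2.* Take $K,A$ from Lemma 4 and $L=1$. For large $\Theta_0$, the field

$$V_j(b)=b_j\big[(An)_j-\Theta_0(1-|b|^{-2})/a\big]$$

is robustly chaotic within $\big||b|^2-1\big|\le\iota$. Indeed, it is a skew product over the replicator flow, with a contracting radius and neutral phases.

Put $\Theta=\Lambda\Theta_0$, and consider the event that $|\gamma\Xi_{jk}-\Lambda A_{jk}|\le1$ for all $j,k\leq K$. In the time $\Lambda T$, Eq. (8) is $\dot b=V(b)$ plus an error $O(1/\Lambda)$. By (iii), the variation of this error is at most $O(1/\Lambda)$ times the supremum of $|\delta b|$ over the past. These constants do not depend on $\Lambda$.

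Fix $\Lambda$ large. Start $b$ in the trapping set and $\delta b$ in the cone, both constant in the past. Gronwall's inequality gives the following by induction over successive time-$T$ steps:

- $b$ returns to the trapping set.
- $\delta b$ returns to the cone and grows by a factor at least $3/2$.
- The past supremum of $|\delta b|$ is at most a fixed multiple of its present value.

By (9), the variation of $u$ grows at the same exponential rate, which is at least $c\Delta$. Since $u$ is a smooth function of $x(t)$, so does $\delta x$.

For a nearby history, apply the same initial variation as for $x^0$. Both the interpolating input $I$ and its variation are then arbitrarily small, so the induction is unchanged.

Finally choose $M$. Conditionally on $\mathcal H$, the required events for $\Xi_{jk}$ and $\omega_j$ have a positive limiting probability that does not depend on $M$. For large $M$, the failure of (7) removes less than half of it. ∎

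## V. DISCUSSION

Near threshold, the fluctuating envelope of the heterogeneous oscillation can be understood as a competition between eigenvectors. The average saturation acts equally on all modes and only fixes the total amplitude. The outcome is decided by its fluctuations, which are amplified because the left eigenvectors are long. This balance sets the scale $(N\log N)^{-1/4}$.

The passage from cycles to chaos in finite random networks has been studied numerically [5,6], and mean-field calculations now reach the full Lyapunov spectrum [7]. We know of no published proof that a Gaussian rate network is chaotic on an open set of initial conditions with probability bounded below uniformly in its size.

Several ingredients come from earlier work:

- Poisson statistics of the rightmost eigenvalues are due to Bender and to Akemann and Phillips; see Ref. [8]. Appendix A treats an oblique edge and a curved stability boundary.
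- The product formula in Appendix B follows Chalker and Mehlig, and Bourgade and Dubach [9].
- The conditioning in Appendix C follows Bolthausen, and subtracting the trace of the resolvent is the device of orthogonal message passing [10].
- Building a norm from a convex hull of products goes back to Rota and Strang [11].
- Lemma 4 uses Hofbauer's change of variables, and is related to the Lotka–Volterra embeddings of Kozlov and Vakulenko [12].

The constant $p$ obtained here is extremely small, and the open set shrinks with $N$. We do not prove that chaos is typical, nor do we treat couplings at a fixed distance above $g_c$. A natural next question is how Eq. (6) typically behaves for large $\gamma$, when many modes compete.

## APPENDIX A: EIGENVALUES

Let $C_0=1$ and $C_{k+1}(\zeta)=\zeta C_k-k\tau C_{k-1}$. For $f$ supported in the upper half-plane, Forrester and Nagao [13, Proposition 1 and Theorem 1] give

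$$\mathbb E\prod_\mu(1+f(\mu))=\operatorname{Pf}(J_0+A_f),\qquad A_f=2i\int f\,e^{-\frac{\operatorname{Re}\zeta^2}{1+\tau}}\operatorname{erfc}\Big(\frac{\sqrt2\operatorname{Im}\zeta}{\sigma}\Big)(PP^*-\bar PP^T)\,d^2\zeta .$$

Here $\zeta=\sqrt Nz$, $J_0$ is the standard symplectic matrix, and

$$(P_{2k},P_{2k+1})=\frac{\big(N^{1/4}C_{2k},\ N^{-1/4}(C_{2k+1}-2kC_{2k-1})\big)}{[2\sqrt{2\pi}(1+\tau)(2k)!]^{1/2}}.$$

The identity is stated for $\tau>0$, and extends to $|\tau|<1$ by analyticity.

The functions

$$\varphi_k(z)=\sqrt{\frac N{\pi\sigma k!}}\;C_k(\sqrt Nz)\exp\Big[-\frac{N(\operatorname{Re}z)^2}{2(1+\tau)}-\frac{N(\operatorname{Im}z)^2}{2(1-\tau)}\Big]$$

are orthonormal. Put $\mathsf K(z,z')=\sum_{k<N}\varphi_k(z)\bar\varphi_k(z')$.

Near $\mu_c$, the weighted vector $P$ is a fixed bounded linear image of $(\varphi_k)$, times a bounded scalar. Hence $\|A_f\|_F^2\lesssim\mathcal Q(f)$, where

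$$\mathcal Q(f)=\iint|f(z)f(z')||\mathsf K(z,z')|^2\le\min\Big\{\int f^2\mathsf K(z,z),\Big(\int|f|\mathsf K(z,z)\Big)^2\Big\}.$$

The function $\mathcal Q^{1/2}$ is subadditive. Let $\rho$ be the one-point density. From $|\det(1+B)|\le\exp(\operatorname{Re}\operatorname{tr}B+\|B\|_F^2/2)$ we get, for $f\ge-1$,

$$\mathbb E\prod(1+f)\le\exp\Big(\int f\rho+C\mathcal Q(f)\Big). \tag{A1}$$

When $\mathcal Q(f)$ is small, this is an equality up to $O(\mathcal Q(f))$ in the exponent. Taking $f$ to be a sum of indicators of small sets, each divided by its $\mathsf K$-mass, shows that

$$\text{the $l$-point density is at most }C_l\prod_i\mathsf K(z_i,z_i). \tag{A2}$$

The recurrence for $C_k$ and the expansion of erfc give

$$\rho=(1+O(1/N))\mathsf K(z,z)+O(|\varphi_{N-2}|^2+|\varphi_{N-1}|^2).$$

By Mehler's formula, $\sum_{k\ge0}|\varphi_k|^2=\rho_\infty:=N/(\pi\sigma^2)$. The same formula gives the generating function of this distribution in $k$, and hence Chernoff bounds on the scale $\sqrt N$. For $|k-N|\le N^{0.51}$ we use the Plancherel–Rotach formula

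$$C_k(\sqrt kz)=k^{k/2}\psi^ke^{k\tau/(2\psi^2)}(1-\tau\psi^{-2})^{-1/2}(1+O(1/k)),\qquad z=\psi+\tau/\psi,\quad |\psi|>\sqrt{|\tau|}.$$

Write the signed distance from $z$ to $\partial\mathcal E$ as $\sigma S/(2\sqrt N)$. Summing over $k$ shows that both $\rho$ and $\mathsf K(z,z)$ equal

$$\rho_\infty\big[(1+O(1/N))\mathbf 1_{\mathcal E}+O(e^{-cS^2})\big],\quad\text{and}\quad (1+o(1))\frac{\rho_\infty e^{-S^2/2}}{S\sqrt{2\pi}}\ \text{ if }1\ll S\le\log N. \tag{A3}$$

In the latter range, $\varphi_{k+1}/\varphi_k=\psi+O(N^{-0.49})$ for the relevant $k$. Summation by parts then gives $|\mathsf K(z,z')|^2=o(\mathsf K(z,z)\mathsf K(z',z'))$ when $|z-z'|\ge N^{-1/3}$.

Use the coordinates $\alpha$ and $\tilde\omega=N^{1/4}s^{1/2}(\omega-\omega_c)$. By Lemma 1,

$$S=s+(\alpha+c\tilde\omega^2+o(1))/s.$$

The intensity in these coordinates is asymptotic to a constant times $N^{1/4}s^{-5/2}e^{-s^2/2}e^{-\alpha-c\tilde\omega^2}$. We define $s$ so that its $\alpha$-marginal is $e^{-\alpha}$. Then

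$$\text{the intensity is }O(e^{-\alpha-c\tilde\omega^2})\quad\text{for }\alpha\ge-s^2/50,\ S\le\log N. \tag{A4}$$

For compactly supported test functions in these coordinates, $\mathcal Q(f)\to0$. So (A1) proves the Poisson and frequency limits in Proposition 2.

**Lemma 5.** *For fixed $K$, the following hold with probability tending to one.*

*(a) All eigenvalues near $\mu_c$ are within $C\varrho$ of $\mathcal E$. At most $N^{0.011}$ have $\alpha_j\ge-s^2/50$.*

*(b) We have $|\sum m_j\omega_j|\ge N^{-1/3}$ for every non-zero integer vector with $|m|_1\le s^{20}$ that is supported on $\{1,\dots,K\}$ and at most two more of those indices.*

*(c) For $z\in\mathcal U\setminus\mathcal E$ and $\varrho\lesssim d<d'$,*

$$\sum_{d\le|z-\mu|\le d'}\frac{\sigma^2}{N|z-\mu|^2}\le\log\frac{d'}d+C.$$

*(d) For $j\le K$, we have $\sum_{\mu\ne\mu_j}\sigma^2/(N|\mu_j-\mu|^2)=\log(\sigma\beta\sqrt N/s)+o(1)$.*

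*Proof.* Part (a) follows from (A3) and (A4).

For (b), first confine the leading $K$ points to a compact set in $(\alpha,\tilde\omega)$. By (A2), the expected number of violations is at most $N^{0.022-1/12+o(1)}$.

For (c), let $\phi$ be the summand. Eigenvalues outside a slightly larger disc contribute $O(1)$. Since $\mathcal E$ lies in a half-plane through $z$, (A3) gives $\int\phi\rho\le\log(d'/d)+C$. Also $\int\phi^2\mathsf K\lesssim(Nd^2)^{-1}$. Apply (A1) to $e^{t\phi}-1$ with $t=cNd^2\gtrsim\log N$. An excess $C'$ then has probability at most $N^{-cC'}$ for large $C'$. Take a union bound over a net of $z$ and dyadic $d,d'$.

For (d), parts (a) and (b) show that $\mu_j$ is at distance $\gtrsim\varrho$ from all other eigenvalues. Cover a compact set in $(\alpha,\tilde\omega)$ by cells of diameter $1/N$. For a cell with center $z$ and $\mathsf K$-mass $\pi_0$, apply (A1) with

$$1+f=e^{\pm s\phi}(1+\mathbf 1_{\rm cell}/\pi_0).$$

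The probability that the cell is occupied and $\sum\phi$ differs from its mean by $\delta$ is at most $C\pi_0e^{-\delta s}$. These bounds sum to $o(1)$. Distant eigenvalues are covered by the elliptic law. The mean is, up to $o(1)$,

$$\frac1\pi\int_{\mathcal E}\frac{d^2\mu}{|z-\mu|^2}=\sum_{k\ge1}\frac{1-\tau^{2k}}{k|\psi|^{2k}}=\log\frac{|\psi|^2-\tau^2}{|\psi|^2-1}.$$

The first equality comes from expanding $1/(z-\mu)$ in Chebyshev polynomials of the second kind. Finally, $|\psi|^2-1\sim\sigma s/(\beta\sqrt N)$. ∎

From now on we condition on eigenvalues with these properties.

## APPENDIX B: RESOLVENTS AND EIGENVECTORS

We use the real Schur decomposition [14]. For any ordering determined by the eigenvalues, $X=OTO^T$, with $O$ Haar distributed and independent of the block triangular matrix $T$. The entries above the diagonal blocks are independent $\mathcal N(0,\sigma^2/N)$.

A block with eigenvalue $\mu\notin\mathbb R$ differs from a real normal block by $O(|\delta|)$. The parameters $\delta$ are independent, with densities proportional to $|\delta|(\delta^2+4(\operatorname{Im}\mu)^2)^{-1/2}e^{-N\delta^2/2\sigma^2}$. In particular, $|\delta|\le N^{-1/2}\log N$ outside an event of superpolynomially small probability.

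**Lemma 6.** *Let $T_I$ consist of consecutive blocks whose eigenvalues are at distance at least $d$ from $z\in\mathcal U\setminus\mathcal E$, where $\varrho\lesssim d\lesssim1$. Put $G_I=(z-T_I)^{-1}$ and $W_I=\sum_{\mu\in I}\sigma^2/(N|z-\mu|^2)$. For every $H$, with probability $1-N^{-H}$,*

$$\|G_I\|_F^2+Nd^2\|G_I\|^2\le C_HNe^{W_I}.$$

*Proof.* Let $f$ have independent $\mathcal N(0,\sigma^2/N)$ entries, and compute $y=G_If$ by back substitution. In the Euclidean norm,

$$1+\|y\|^2=\prod_i(1+\chi_i). \tag{B1}$$

Given the later blocks, $\chi_i$ is a non-negative Gaussian quadratic form. Its mean $w_i$ is the contribution of block $i$ to $W_I$, times $1+O(\delta^2)$.

Lemma 5(c), applied dyadically, gives $\max w_i+\sum w_i^2\lesssim(Nd^2)^{-1}$. For $t=cNd^2$, it follows that $\mathbb E(1+\|y\|^2)^t\le(Ce^{W_I})^t$. Given $T$, the $t$-th root of this moment is at least $c(\|G_I\|_F^2+t\|G_I\|^2)/N$. Since $t\gtrsim\log N$, Markov's inequality proves the claim. ∎

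Let $d(z)=\min\{1,\operatorname{dist}(z,\mathcal E)\}$. Let $\mathcal D$ consist of those $z\in\mathcal U$ with $d(z)\gtrsim\varrho$ whose distance from the spectrum is $\gtrsim d(z)$, with small fixed implied constants. Lemmas 5 and 6 give, uniformly on $\mathcal D$,

$$\|G\|_F^2\lesssim N/d(z),\qquad \|G\|\lesssim d(z)^{-3/2}. \tag{B2}$$

Each layer eigenvalue is the only eigenvalue inside a circle in $\mathcal D$ of radius $\asymp\varrho$. Cauchy's formula gives $|\ell_j|\lesssim\varrho^{-1/2}$.

*End of the proof of Proposition 2.* Put block $j$ first. Forward substitution gives (B1) for $|\ell_j|^2$, up to a factor $1+o(1)$. Since $\sum w_i^2\to0$, Lemma 5(d) yields

$$|\ell_j|^2\sim\sigma\beta\sqrt N/s .$$

Next put the leading $K$ blocks first. Their couplings are $N^{-1/2+o(1)}$ and their separations are $\gtrsim N^{-1/3}$. So the $r_j,\bar r_j$ are orthonormal up to $O(N^{-1/7})$. Putting these blocks last gives the same for the normalized $\ell_j,\bar\ell_j$.

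By Haar invariance, the empirical moments of the $r_j$ converge to those of independent complex Gaussians. For fixed $j$, the vectors $(2-\delta_{jk}):\!r_k\bar r_kr_j\!:$ are therefore asymptotically orthogonal, with squared norms $4-2\delta_{jk}$. Their projections on the span of the $r_k,\bar r_k$ are $N^{-1/2+o(1)}$.

The projection of $\ell_j$ on that span is $O(1)$, by biorthogonality. Given $T$ and the $r_k$, the remaining parts of the $\ell_j$ are jointly Haar rotated. The products defining $\Xi_{jk}$ are thus asymptotically independent circular Gaussians, with variances $(4-2\delta_{jk})|\ell_j|^2/N$. Inserting (3) gives $\mathbb E|\Xi_{jk}|^2=2-\delta_{jk}$ for the limit. ∎

## APPENDIX C: VECTORS GENERATED BY THE NETWORK

The operator norm in (B2) is far too large for a contraction argument, since $\varepsilon\|G\|$ can be of order $N^{1/2}$ up to logarithms. We show that vectors produced by a short computation are amplified much less.

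An *exploration* is a sequence of $n=O(\log N)$ vectors, each obtained in one of two ways:

- A *forward step* takes a measurable function of the eigenvalues and the earlier vectors.
- A *backward step* takes a layer eigenvector, or applies a function of $X$ to an earlier vector. This function is determined by the eigenvalues. It is built from a rational function of degree $O(\log N)$ and boundedly many spectral projections.

Apply Gram–Schmidt to the real and imaginary parts. Let $E$ be the complex span, and let $\Pi_f,\Pi_b$ project on the directions added at forward and backward steps. Set

$$[v]=|v|+N^{1/3}|\Pi_bv|,\qquad \mathring G=G-\operatorname{tr}G/N,\qquad \eta=10^{-4}.$$

**Lemma 7.** *For each exploration and each $H$, the following hold outside an event of probability $N^{-H}$, with constants depending on $H$.*

*(a) If $y_i\in E$, $|y_i|\le1$ and $|\Pi_fy_i|\le N^{-1/2+2\eta}$, then $\|y_i\|_\infty\le N^{3\eta}$. Moreover $[:\!y_1\cdots y_k\!:]\lesssim1$ for $k=3,5$.*

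*(b) For $v\in E$ and $z\in\mathcal D$,*

$$|\mathring G(z)v|\lesssim d(z)^{-1/2}[v],\qquad|\Pi_f\mathring G(z)v|\le N^{-1/4+\eta}[v].$$

*(c) For layer indices, $|\Pi_fr_j|\le N^{-1/2+\eta}$ and $|\langle\ell_j,v\rangle|\lesssim\sqrt\varrho\,[v]$. For a single $j$, we have $|\langle\ell_j,v\rangle|\lesssim\varepsilon(\sqrt n+t)[v]$ outside a further event of probability $e^{-t^2}$.*

*(d) We have $|\langle\bar y,y'\rangle|\le N^{-1/3}$ whenever $y,y'$ are layer eigenvectors, or vectors $\sqrt\varrho\,\mathring G(z)v$ as in (b) with $[v]\le1$.*

*Proof.* Fix a small $\kappa$. We write $\prec$ for an inequality up to a factor $N^{C\kappa}$, with $C$ absolute.

**Revealing $O$.** Condition on $T$ and reveal $O$ only on the explored space. At a forward step, the new basis vector has a uniformly distributed image in the unexplored part of Schur space. At a backward step, the same holds with the two spaces exchanged. Each uniform vector is a normalized projection of a fresh standard Gaussian vector, and the projection changes it by $N^{-1/2+o(1)}$.

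Thus each $y_i$ in (a) is a bounded combination of $O(\log N)$ independent Gaussian vectors, up to an error $O(N^{-1/2+2\eta})$. The empirical moments of these Gaussians obey Wick's formula up to $N^{-1/2+o(1)}$. Testing against the backward basis vectors proves (a).

Similarly, any $v\in E$ has Schur coordinates

$$\Gamma c+v',\qquad \|c\|\le2|v|,\qquad |v'|\lesssim N^{-1/3}[v]. \tag{C1}$$

Here $\Gamma$ is a standard Gaussian matrix with $O(n)$ columns, independent of $T$, and $v'$ lies in the explored space. By (B2) and Gaussian concentration, $|G\Gamma c|\lesssim d(z)^{-1/2}|v|$. It remains to control $v'$.

**Revealing $T$.** Fix one or two centers, each in $\mathcal D$ or in the layer. Order the Schur blocks by distance from the centers. Group them into shells with boundaries $d_i=N^{i\kappa}\varrho$, the first shell containing all distances below $d_1$. There are $O(1/\kappa)$ shells.

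By Lemmas 5 and 6, shell $i$ has dimension $\prec Nd_i^2$. At a center in $\mathcal D$, its resolvent satisfies $\|G_i\|_F\lesssim N^{(1+\kappa)/2}$ and $\|G_i\|\lesssim N^{\kappa/2}/d_i$.

Let $B_i$ be the Gaussian block that couples shell $i$ to later shells. Condition on $O$ and the diagonal shell blocks. Every step of the exploration can be computed by back substitution, which uses $B_i$ only by applying it to vectors already known. The same is true of applying $G(z)$ to a basis of $E$.

Altogether there are $N^{o(1)}$ such queries. On their successive orthonormalizations, $B_i$ has independent Gaussian columns. On the span of the queries we therefore have

$$|B_iy|\prec d_i|y|,\qquad |G_iB_iy|\le N^{\kappa/2+o(1)}|y|.$$

For $y=Gv$ with $v$ explored, the recursion $y_i=G_i(v_i+B_iy_{>i})$ now gives

$$d_i^{1/2}|y_{\ge i}|\prec\max_{l\ge i}d_l^{-1/2}|v_l|. \tag{C2}$$

**Consequences.** Equation (C2) gives $|(Gv')_i|\prec|v'|/d_i$. Shells much closer than $d(z)$ are empty, so $|Gv'|\prec|v'|/d(z)$. This proves the first bound in (b).

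A column of $\Gamma$ has projection $\prec d_i$ on shell $i$, so its product with $Gv'$ is $\prec|v'|$. Its product with $\mathring G\Gamma c$ is $\prec\|G\|_F|v|/N$, by the Hanson–Wright inequality. This proves the second bound.

The first assertion of (c) follows from (C1), applied to the forward basis vectors. For the others, Cauchy's formula gives $|\langle\ell_j,v'\rangle|\prec|v'|$. The Gaussian part is at most $C|\ell_j|N^{-1/2}(\sqrt n+t)|v|$. Taking $t=Cs$ gives the uniform bound.

For (d), write the diagonal blocks of $T$ as a real normal matrix $\mathsf N$ plus a small error. Let $\Pi_-$ project on the eigenvectors of $\mathsf N$ with eigenvalues in the closed lower half-plane. The bilinear form $y^Ty'$ vanishes on the complementary space.

For the vectors in (d), Eq. (C2) gives $|y_{\ge i}|\prec(\varrho/d_i)^{1/2}$. Within shell $i$ we have $\|T-\mathsf N\|\prec d_i$. The equation for $y_i$ then gives $|\Pi_-y_i|\prec(\varrho d_i)^{1/2}$. Summing over shells yields $|\langle\bar y,y'\rangle|\prec\varrho$.

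Polynomial nets make all these estimates uniform in the centers. ∎

We next extend the estimates to repeated use of the resolvent. Put

$$R(z)=X(1-X/z)^{-1}=z^2G(z)-z.$$

Let $R^\circ$ be $R$ with the layer and its conjugate projected out, and define

$$\mathfrak m=\operatorname{tr}R^\circ/N,\qquad \Phi_f(z)=(R^\circ(z)-\mathfrak m(z))f.$$

Let $\Omega$ be the union of the discs $|1/z-1/z_1|<c_1d(z_1)$, with $z_1$ on the stability curve. Let $\Omega'$ use half these radii. For small $c_1$, all non-layer eigenvalues are at distance $\gtrsim d(z)$ from $z\in\Omega$. We take $c_0\ll c_1$. By Lemma 5(c), $\mathfrak m$ is bounded on $\Omega$, and is $O(\log N)$-Lipschitz in $1/z$.

Let $\|\cdot\|_+$ have as its unit ball the closed absolutely convex hull of the vectors in Lemma 7(d) and of the ball $|y|\le N^{-1/3}$. Then

$$|\langle\bar y,y'\rangle|\lesssim N^{-1/3}\|y\|_+\|y'\|_+. \tag{C3}$$

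Define $\|f\|_{\rm in}$ as the maximum, over $f$ and $\bar f$, of

$$|f|+\varrho^{-1/2}\max_{\rm layer}|\langle\ell_j,f\rangle|+\sup_\Omega\big(d^{1/2}|\Phi_f|+N^{1/4-\eta}|\Pi_f\Phi_f|\big)+\sup_{\Omega\cap\mathcal U}\sqrt\varrho\,\|\Phi_f\|_+ .$$

**Lemma 8.** *On the event of Lemma 7, for $v\in E$, $z_1\in\Omega'$ and any $f$,*

$$\|v\|_{\rm in}\lesssim[v],\qquad \|r_j\|_{\rm in}\lesssim\varrho^{-1/2},\qquad \|\Phi_f(z_1)\|_{\rm in}\lesssim(\varrho\,d(z_1))^{-1/2}\|f\|_{\rm in}.$$

*Proof.* On $\mathcal D$, Lemma 5(a,b) gives

$$\sum_{\rm layer}|z-\mu_j|^{-1}\lesssim(\varrho\,d(z))^{-1/2}. \tag{C4}$$

So the bounds of Lemma 7 survive the removal of the poles. The maximum principle fills in the discs around them. Where $d(z)\gtrsim1$, the operator $R$ is bounded and (C1) suffices. This proves the first bound. The second follows from $\Phi_{r_j}=-\mathfrak mr_j$.

For $y=\Phi_f(z_1)$, the resolvent identity gives

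$$\Phi_y(z)=\frac{\Phi_f(z)-\Phi_f(z_1)}{1/z-1/z_1}-\mathfrak m(z_1)\Phi_f(z)-\mathfrak m(z)\Phi_f(z_1)+O(\log N)f .$$

If the denominator is below $c\,d(z_1)$, use Cauchy's estimate. Otherwise it is $\gtrsim\max\{d(z),d(z_1)\}$. For points outside $\mathcal U$ or near its boundary, use $\|\cdot\|_+\le N^{1/3}|\cdot|$. Together with $\langle\ell_j,y\rangle=-\mathfrak m(z_1)\langle\ell_j,f\rangle$, this proves the third bound. ∎

## APPENDIX D: PROOF OF THE REDUCTION

We first remove the average saturation by a change of variables. We then build a norm from all short computations, in which the remaining equation is a contraction.

### 1. Scalar functions

Define

$$w(\nu)=\min\Big\{N,\ \min_{m\in\mathbb Z^K}\Big(1+|m|_1+\varrho^{-1}\Big|\nu-\sum_km_k\omega_k\Big|\Big)\Big\},\qquad \vartheta(\nu)=\min\{1,\sqrt\varrho+|\nu-\omega_c|\}.$$

The weight $w$ is even, subadditive and submultiplicative. For $l<N$, at most $Cl^{K+1}$ points of $\varrho\mathbb Z$ have $w\le l$. By Lemma 5(b), $w(\omega_j)\ge s^{10}$ for layer indices $j>K$.

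A *cell function at* $\nu\in\varrho\mathbb Z$ is a bounded function with Fourier support in $[\nu-\varrho,\nu+\varrho]$. Let $\mathcal A$ be the space of their sums, with norm $\inf\sum w(\nu)\sup|\phi_\nu|$. Let $\mathcal A_0$ be the same space with $w=1$. Both are Banach algebras up to a constant, as one sees with a smooth partition of unity. Translations preserve both norms.

A symbol $\Psi$ that is holomorphic on $|\lambda-i\nu|\le4\varrho$ acts on a cell function by

$$\Psi(\partial_t)\phi=\sum_{n\ge0}4^{-n}\Psi_n\phi_n,\qquad \phi_n=\varrho^{-n}(\partial_t-i\nu)^n\phi. \tag{D1}$$

Here $\Psi_n$ is the $n$-th Fourier coefficient of $\Psi$ on the boundary circle. Bernstein's inequality gives $\sup|\phi_n|\le\sup|\phi|$.

### 2. Change of variables

Replace $x$ by $\sqrt\varepsilon\,x$, and rescale $I$ accordingly. Let $Z=g_N/h(\partial_t)$, which is convolution with $k(t)=g_Ne^{D-t}\mathbf 1_{t>D}$. Equation (1) follows from

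$$x=Zv,\qquad v=X(x+\mathcal N(x)+I),\qquad \mathcal N(x)=\frac{1+2\varepsilon}{\sqrt\varepsilon}\tanh(\sqrt\varepsilon x)-x. \tag{D2}$$

To first order, $\mathcal N(x)=\varepsilon(2x-x^3/3)$.

Regard $R$ and $\mathfrak m$ as symbols through $z=h(\lambda)/g_N$. Let $R^\flat$ be $R$ with only the first $K$ modes and their conjugates removed. Put

$$Z_c=\frac{g_N}{h(i\omega_c)},\qquad \chi(\lambda)=\frac12\Big(1+i\,\frac{\omega_c-\lambda}{\omega_c+\lambda}\Big).$$

Then $2\operatorname{Re}(\chi F)=F$ for real $F$, and $\chi(-i\omega_c)=0$. Near $i\nu$ it follows that $|\chi|\lesssim d(z)^{1/2}/\vartheta(\nu)$.

Let $\mathsf L$ be the Laplace transform of a smooth probability density rescaled to $[0,1/\varrho]$. For $j\le K$ define

$$\mathsf L_j=\mathsf L(\lambda-\lambda_j)\frac{1+\lambda}{1+\lambda_j},\qquad \mathsf M_j=\frac{\mu_j}{1-\mu_jZ}-\frac{k_j\mathsf L_j^2}{\lambda-\lambda_j},\qquad k_j=\frac{\mu_jh(\lambda_j)}{h'(\lambda_j)}.$$

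The pole cancels, and $|\mathsf M_j|\lesssim1+(\varrho+|\lambda-\lambda_j|)^{-1}$. The operators $Z,\chi,\mathfrak m,R^\flat,\mathsf L_j,\mathsf M_j$ are all causal convolutions with finite measures.

Given $b$, set

$$\beta_j=Z_c^{-1}e^{i\omega_jt}b_j(\Delta t),\qquad p^0=\sum_{j\le K}(\mathsf L_j\beta_j)r_j,\qquad p=p^0+p',$$

where $p'$ is the unknown. Put $q=|Z_c|^2\langle p,p\rangle$, $q_0=\sum_j|Z_c\mathsf L_j\beta_j|^2$ and $a_0=\operatorname{Re}(1/a)>0$. Let $Y$ be the bounded solution of

$$\dot Y=4a_0\varepsilon(q-Y)-2a_0\Theta\Delta(q_0-1),$$

and put $c=Y^{-1/(2aa_0)}$. Then $|c|^2=1/Y$, and

$$a\dot c/c=2\varepsilon(1-|c|^2q)+\Theta\Delta|c|^2(q_0-1). \tag{D3}$$

At each site, define a real function $F$ by the system

$$f=F/c,\qquad \hat v=p+\mathfrak m\chi f,\qquad x=2\operatorname{Re}Z(c\hat v),$$

$$cf':=2\operatorname{Re}(c\chi f)=\mathcal N(x)+I-2\operatorname{Re}([c,Z]\hat v), \tag{D4}$$

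where $[c,Z]=cZ-Zc$. The equation for $p'$ is

$$p'=\chi(R^\flat-\mathfrak m)f+\sum_{j\le K}\mathsf M_j\langle\ell_j,f'\rangle r_j. \tag{D5}$$

Suppose that (D5) holds, and that for $t\ge0$

$$\dot\beta_j=\lambda_j\beta_j+k_j\mathsf L_j\langle\ell_j,f'\rangle. \tag{D6}$$

Then $\hat v=\sum A_jr_j+R^\flat\chi f$, with $A_j=\mathsf L_j\beta_j+\mathsf M_j\langle\ell_j,f'\rangle$. The kernel of $(1-\mu_jZ)\mathsf L_j/(\partial_t-\lambda_j)$ is supported in $[0,D+1/\varrho]$. After that time, (D6) gives $(1-\mu_jZ)A_j=\mu_j\langle\ell_j,f'\rangle$. For $v=2\operatorname{Re}(c\hat v)$ it follows that

$$v-XZv=X\big(cf'+2\operatorname{Re}[c,Z]\hat v\big).$$

By (D4), this is (D2). Moreover $\langle\ell_j,v\rangle=cA_j$.

### 3. A norm built from trees

At the cell $\nu$, we use two symbols. One is $\sum_j\mathsf M_jr_j\langle\ell_j,\cdot\rangle$. The other is $\chi(R^\flat-\mathfrak m)$, with the *near pole* removed if there is one. A near pole is the spectral term of a layer mode $j>K$, or of its conjugate, whose frequency is within $5\varrho$ of $\nu$. By Lemma 5(b), there is at most one.

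In an exploration, call $y$ a *unit wave at* $\nu$ if

$$|y|\le\sqrt\varrho/\vartheta(\nu),\qquad \|y\|_{\rm in}\le1/\vartheta(\nu),\qquad |\Pi_fy|\le N^{-1/2+2\eta},$$

and if $\|y\|_+\le1$ when $\nu$ is in a small fixed neighborhood of $\omega_c$. For either symbol $\Psi$, Lemma 8 and (C4) show that

$$\sqrt\varrho\,\Psi_nf\ \text{ is }O(\|f\|_{\rm in})\text{ times a unit wave at }\nu. \tag{D7}$$

We now define trees. Each has a frequency $\nu$, a vector $y$ and a positive *weight*. There are three kinds of leaves:

1. At any $\nu$, the vector $\sqrt\varrho\,r_k/(\vartheta(\nu)w(\nu))$ with $k\le K$. Its weight is $1/w(\nu)$.
2. At a cell with a near pole, the same with the eigenvector of that pole.
3. At any $\nu$, a coordinate vector multiplied by $N^{-3}$. Its weight is $N^{-2}$.

An *input* is formed from earlier trees or their conjugates, which we call its children. It has one of the forms

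$$\vartheta(\nu_1)y_1,\qquad :\!y_1\cdots y_k\!:\ \ (k=3,5),\qquad N^{-0.4}y_1\cdots y_k\ \ (k\le101).$$

In the first form, $\vartheta$ is evaluated before any conjugation. If the children are unit waves, Lemmas 7 and 8 bound $\|\cdot\|_{\rm in}$ of the input by a constant.

Given an input, a shift $\nu'\in\varrho\mathbb Z$ and an integer $n\ge0$, form a new tree. Its frequency is $\nu'$ plus the signed frequencies of the children. Its vector is

$$\frac{\theta}{2^nw(\nu')}\,\sqrt\varrho\,\Psi_n(\text{input}).$$

Here $\theta=B/s$ if all children are leaves of the first two kinds, and $\theta=s^{-1/2}$ otherwise. The constant $B$ is chosen below. The new weight is the displayed fraction times the weights of the children.

We keep only trees of weight at least $N^{-10}$. For $|\nu|>N^{30}$, we replace the symbols by their limits at infinity.

**There are only polynomially many distinct tree vectors.** Without third-kind leaves and frequencies having $w=N$, the sum of a sufficiently high fixed power of the weights converges. Indeed, such a power of $1/w$ is summable, and each vertex contributes a factor at most $s^{-1/2}$. The excluded choices occur only boundedly often in a kept tree. Each signed sum of their frequencies either has polynomially many possible values, or is so large that the limiting symbol is used.

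A kept tree has $O(\log N/\log s)$ vertices, so it is computed by an exploration. We may therefore apply Lemmas 7 and 8 simultaneously to all pairs of kept trees, and to all extensions by one vertex with $n=O(\log N)$.

By (D7), a tree with $l$ vertices is a unit wave times $C^{l+1}$ times its weight. Call this multiple its *size*. Submultiplicativity of $w$ gives

$$w(\nu)\cdot\text{size}\lesssim\begin{cases}1&\text{for leaves of the first two kinds},\\ B/s&\text{for all other trees.}\end{cases} \tag{D8}$$

Let $\mathcal W$ consist of sums $\sum\phi_Ty_T$ over kept trees other than first-kind leaves, where $\phi_T$ is a cell function at the frequency of $T$. Give it the norm $\inf\sum\sup|\phi_T|$. This is a Banach space, and each of its trees has size $O(B/s)$. The function $p^0$ has a bounded expansion in first-kind leaves.

Through third-kind leaves, an arbitrary function $\phi y$ has norm at most $N^4|y|\sup|\phi|$. A discarded tree has size $O(N^{-5})$, so it belongs to $\mathcal W$ with norm $o(1)$. The same holds for the tails of (D1), the high-frequency errors and the effect of $I$. This is why bounded-length computations suffice to define a space on which (D5) acts.

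### 4. Expansion of the forcing

Let $\|p'\|_{\mathcal W}\le\iota$. For small $\iota$, the function $Y-1$ is small in $\mathcal A$. Thus $c^{\pm1}$ are bounded there, and $\dot c=O(\varepsilon)$. Commutators of $c$ with $Z$ or $\chi$ are $O(\varepsilon)$.

Each entry of $p$ has $\mathcal A$-norm $O(N^{3\eta})$. So (D4) is solved site by site by a convergent expansion $F=\sum_{l\ge1}F_l$. The term $F_l$ is a sum of multilinear expressions in $p,\bar p$, of odd degree at most $2l+1$, with scalar coefficients of total norm at most $(C\varepsilon)^l$. The first is

$$F_1=\varepsilon(2P-P^3/3)-2\operatorname{Re}[c,Z]p,\qquad P=2\operatorname{Re}Z(cp).$$

Terms with $l>50$ are absorbed by third-kind leaves. Terms with $3\le l\le50$ give inputs of the third form, with coefficients $O(\varepsilon N^{-0.1})$.

In $F_1$ and $F_2$, split each product into its Gaussian linear part and the rest. By (D8), the contracted factors give scalars in $\mathcal A$. The linear part of $F_2$ has coefficients $O(\varepsilon^2)$. That of $F_1$ is $2\operatorname{Re}\mathcal Sp$, where

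$$\mathcal S\phi=\varepsilon(2-Q)Z(c\phi)-[c,Z]\phi,\qquad Q=\langle P,P\rangle .$$

The choice of $c$ cancels the leading part of $\mathcal S$. For a cell function at $\nu$ bounded by one, we claim that

$$\mathcal S\phi=-\Theta\Delta|c|^2(q_0-1)Z_cc\phi+\begin{cases}O(\varepsilon\vartheta(\nu))&\text{in }e^{i\nu t}\mathcal A,\\ O(\varepsilon\vartheta(\nu)B/s)&\text{in }\mathcal A_0.\end{cases} \tag{D9}$$

To prove it, use Bernstein's inequality:

$$\phi(t-t')-e^{-i\omega_ct'}\phi(t)=O((1+t')\vartheta(\nu)).$$

Every tree has $\vartheta|y|\lesssim\sqrt\varrho\cdot\text{size}$. Together with (C3), this gives, in $\mathcal A$,

$$q(t-t')-q(t)=O((1+t')\sqrt\varrho),\qquad Q=2|c|^2q+O(\sqrt\varrho).$$

By (D3), $\dot c(t-t')-\dot c(t)=O((1+t')\varepsilon\sqrt\varrho)$. Since $\int tk(t)e^{-i\omega_ct}dt=aZ_c$, we obtain $[c,Z]\phi=aZ_c\dot c\phi+O(\varepsilon\vartheta)$. Equation (D3) now gives the first estimate in (D9).

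In $\mathcal A_0$, the trees of $p'$ have size $O(B/s)$, and the detuning of $p^0$ from $\omega_c$ is $O(\varepsilon)$. Each error $\sqrt\varrho$ above therefore improves to $B\sqrt\varrho/s$. Also $q-q_0=O(B/s)$, and $q_0$ varies on the time scale $1/\varrho$. Hence $\dot c$ and $\varepsilon(2-Q)$ are $O(\varepsilon B/s)$. This proves the second estimate.

We conclude that $f$ and $f'$ have expansions

$$\varepsilon\sum\phi\cdot(\text{input})/w(\nu'),\qquad \sum\sup|\phi|\le C, \tag{D10}$$

where $\nu'$ is the shift of the cell function $\phi$. For large $N$, the constant $C$ does not depend on $B,\Theta,\Lambda$ or $M$.

All operations used here are multilinear or given by convergent power series. The same estimates therefore hold for variations, multiplied by $\|\delta p'\|_{\mathcal W}+\sup|\delta b|$.

### 5. Contraction

Insert (D10) in (D5), and use (D1). Apart from near poles, the result consists of trees with total coefficient

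$$O\big(\varepsilon/(\theta\sqrt\varrho)\big)=O(1/B)+o(1).$$

Consider a near pole $j$. On a cell function, $(\partial_t-\lambda_j)^{-1}$ has norm at most $(|\alpha_j|\Delta)^{-1}$. A term of (D10) therefore produces a second-kind leaf with coefficient at most $C\sup|\phi|\,\mathcal J/|\alpha_j|$, where

$$\mathcal J=\frac{\varepsilon\,w(\nu)}{\Delta\,w(\nu')}\,|\langle\ell_j,\text{input}\rangle|.$$

Conjugate poles are treated in the same way. By the definition of $\|\cdot\|_{\rm in}$ and (4), $\mathcal J$ is at most $Cs\,w(\nu)/w(\nu')$ times the product of the children's sizes. This makes the non-linear inputs from $F_2$, and all inputs from later terms, negligible. Three cases remain.

- **A child is not a leaf of the first two kinds.** Then (D8) gives $\mathcal J\lesssim B$.

- **The input is linear in such a leaf.** By biorthogonality, only the eigenvector of the pole itself contributes. The shift is then $O(\varrho)$, so the second estimate in (D9) applies. The contribution is $O((B+\Theta)/|\alpha_j|)$.

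- **The input is cubic in such leaves.** Consider the values of $w$ at the three leaves and at the shift. If two exceed $s$, subadditivity gives $\mathcal J\lesssim1$. Otherwise there is at most one second-kind leaf, and Lemma 5(b) forces it to have index $j$. Then (7) gives $\mathcal J\lesssim|\alpha_j|^{2/3}$.

The norm and Lipschitz constant of the right side of (D5) are thus at most

$$C/B+C(B+\Theta)M^{-1/3}+o(1).$$

Choose $B$ large, depending only on $\gamma,K,L$, and then choose $M$ large. Equation (D5) has a unique solution in the ball of radius $\iota$. It is continuously differentiable, with $\|\delta p'\|_{\mathcal W}\le\sup|\delta b|$ at fixed $I$. It is causal because its Picard iterates are.

### 6. The reduced equation

It remains to evaluate (D6). We have $Z_ck_j\to1/a$. Uniformly in time, $c=|b|^{-1/(aa_0)}+O(B/s)$ and $A_j=\beta_j+o(1)$. These estimates give (9) and the first estimate in (5).

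**Cubic terms containing only $p^0$.** By Lemma 7(c), the finitely many coefficients $\langle\ell_j,:\!y_1y_2y_3\!:\rangle$ are $O(\varepsilon\log s)$ with probability tending to one. By Lemma 5(b), each term has frequency $\omega_j$ or is detuned by at least $N^{-1/3}\gg\varrho$. The filter $\mathsf L_j$ suppresses the detuned terms. The others give

$$-\frac{\varepsilon}{a\Delta|b|^2}\sum_k(2-\delta_{jk})|b_k|^2b_j\langle\ell_j,:\!r_k\bar r_kr_j\!:\rangle=\gamma b_j\sum_k\Xi_{jk}n_k ,$$

up to $o(1)$.

**Cubic terms containing $p'$.** Include $1/w(\nu')$ in the size of an input. By Lemma 7(c), inputs of size below $s^{-5/4}$ contribute $O(s^{-1/4})$.

The remaining inputs number at most $s^C$, have size $O(B/s)$, and require explorations of bounded length. Apply Lemma 7(c) to them with $t=s^{1/4}$. With probability tending to one, they contribute $O(Bs^{-3/4})$. Higher non-linear terms are smaller by a power of $N$.

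**Linear terms.** The explicit term in (D9) gives the term in $\Theta$ in (8). The remaining linear terms contribute $O(B)$ on $p^0$ and $o(1)$ on $p'$. This proves $|e|\le C_0$, with $C_0$ independent of $\Lambda,\Theta$ and $M$.

On $p^0$, these remaining terms act as a common scalar up to $o(1)$. In $\mathcal S$, replacing $\beta_j(t-t')$ by $e^{-i\omega_ct'}\beta_j(t)$ costs $O(\varepsilon^2B/s)$. It turns $\mathcal S$ into multiplication by a function independent of $j$.

In the terms of order $\varepsilon^2$, replace each filter by its value at the relevant multiple of $i\omega_c$. This costs $o(\varepsilon^2)$, by the Lipschitz bound on $\mathfrak m$. The result is a polynomial in $p^0(t),\bar p^0(t)$, whose Gaussian linear part is a scalar combination of these two vectors. Since $\langle\ell_j,\bar p^0\rangle=0$, we obtain $e=e_*b+o(1)$.

Finally, every size estimate above also holds for variations. Replacing a filtered $\delta b$ by its present value costs $O(s^{-2})\sup(|\delta b|+|\delta\dot b|)$. Causality restricts the suprema to the past, and the dependence on $I$ has the stated polynomial bound. This gives (iii) and completes the proof of Proposition 3. ∎
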